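# When Is Double Sampling Randomized Smoothing Exact?

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian randomized smoothing certifies the true robust radius of every linear classifier from a single probability. Double sampling randomized smoothing (DSRS; Li et al., 2022) switches to generalized Gaussian noise and measures a second probability. We determine all pairs of distributions for which DSRS remains exact on linear classifiers. In dimension $d\ge 8$, with no symmetry assumption, *a fixed second distribution achieves this if and only if the noise is a mixture of at most two isotropic Gaussians*. More generally, if $m\le d/2-2$ fixed statistics are exact, the noise density is a Gaussian with commuting $m\times m$ matrix parameters. The proof rests on a finite-rank extension of Maxwell's characterization of the Gaussian. The generalized Gaussian needs exactly $d+1$ statistics, and the truncation used in DSRS loses a constant fraction of large margins however it is tuned. We give two remedies. Two-Gaussian noise is exact and retains the $\Omega(\sqrt d)$ radius of DSRS under concentration. Alternatively, an explicit second distribution, chosen after the first probability is seen, recovers the margin to any precision.

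## 1. Introduction

Randomized smoothing makes a classifier certifiably robust by taking a majority vote over noisy copies of the input. With Gaussian noise, the Neyman–Pearson certificate is exact on linear classifiers: it returns the distance to the decision boundary (Cohen et al., 2019). Linear classifiers are a clean test of a certificate. Centrally symmetric noise leaves them unchanged, so any lost radius is due to the certificate alone.

Li et al. (2022) proposed DSRS, which measures the probability of the correct label under the smoothing distribution $\mathcal P$ and under a second distribution $\mathcal Q$. They prove that DSRS is exact when $\mathcal Q$ is supported on the classifier's own decision region. They also prove that, under a concentration assumption, generalized Gaussian noise yields a radius $\Omega(\sqrt d)$ that Gaussian noise of the same variance cannot. Yet in their experiments, generalized Gaussian noise with two distributions does not beat Gaussian noise with one.

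This leads to two questions. ***Q1**: For which $\mathcal P$ can a second distribution, fixed in advance, make DSRS exact on all linear classifiers?* ***Q2**: How much information does the generalized Gaussian need to be exact?*

Our contributions are as follows.

- We answer Q1 completely for $d\ge8$. One distribution is exact only for Gaussian noise, and a second adds precisely the mixtures of two Gaussians (Theorem 1).
- We prove a gap theorem. Outside an explicit finite-dimensional family, every noise needs $\Theta(d)$ statistics (Theorem 2).
- We answer Q2. The generalized Gaussian needs $d+1$ statistics, and with fewer it is inexact on almost every linear classifier (Theorem 3). With boundedly many spherical distributions, the loss is a constant factor (Theorem 4).
- We give two explicit certificates that remove the loss (Theorems 5 and 6).

**Related Work.** Earlier exactness results give sufficient conditions. Mohapatra et al. (2020) and Levine et al. (2020) add gradient information to Gaussian smoothing, and the former show that derivatives of all orders give the true radius. Ettedgui et al. (2022) approximate the exact certificate with exponentially many distributions. Shu et al. (2024) extend DSRS to exponential variants of the generalized Gaussian of Zhang et al. (2020) and improve the constant in the $\sqrt d$ bound. Eiras et al. (2021) certify Gaussian mixtures through a Lipschitz bound. We know of no earlier result that identifies which noises admit exact certificates.

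On the mathematical side, the rank-one case of Lemma B.2 is the Herschel–Maxwell characterization of the Gaussian (see Kac, 1939; Christ, 2015). Our extension uses transfer matrices as in Hankel realization theory (Fliess, 1974) and the form of orthogonally additive functions (Gudder and Strawther, 1975). The last step of Theorem 3's lower bound is Levi-Civita's (1913), and its upper bound is Chow's (1961) argument.

## 2. Preliminaries and Background

We place the input at the origin of $\mathbb R^d$ and use the $\ell_2$ norm. A *classifier* is the measurable indicator $f$ of the region receiving the true label. We assume that the density $p$ of $\mathcal P$ is positive and continuous at almost every point. Write $\epsilon\sim\mathcal P$ and $p_\delta(x)=p(x-\delta)$. The smoothed classifier is correct at $\delta$ if $\int fp_\delta\ge\frac12$, so its true radius is
$$r_{\mathsf{tight}}(f)=\inf\Big\{\|\delta\|:\int fp_\delta<\tfrac12\Big\}.$$

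An *isotropic Gaussian* is $\mathcal N(\mu,\sigma^2\mathrm{Id})$ with any mean $\mu$, and $\mathcal N(\sigma)$ is the centered one. The standard normal CDF is $\Phi$. For $0<k<d/2$, the *generalized Gaussian* $\mathcal N^{\mathsf g}(k,\sigma)$ has density proportional to $\|x\|^{-2k}e^{-\|x\|^2/2\sigma'^2}$, where $\sigma'^2=\sigma^2d/(d-2k)$.

Following Li et al., $f$ has *$(\sigma,P_{\mathsf{con}})$-concentration* if $f=1$ almost everywhere on the ball of radius $T$, where $T$ is the $P_{\mathsf{con}}$-quantile of the norm under $\mathcal N(\sigma)$. For fixed $P_{\mathsf{con}}\in(0,1)$, we have $T=\sigma\sqrt d+O(\sigma)$.

## 3. Exactness Overview

**Definition 1 (Certified radius).** A *family of size $m$* is a vector $\Psi=(q_1,\dots,q_m)$ of integrable functions with $q_1=p$. A classifier $g$ is *consistent* with $f$ if $\int g\Psi=\int f\Psi$. The certified radius is
$$r_\Psi(f)=\inf\{r_{\mathsf{tight}}(g): g\text{ is consistent with }f\}.$$

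Size one is Neyman–Pearson certification, which uses $P_A=\int fp$. The family $(p,q)$, with $q$ the density of $\mathcal Q$, gives $r_{\mathsf{DSRS}}$, which also uses $Q_A=\int fq$. We allow signed $q_i$, as in the general framework of Li et al., so our lower bounds also cover derivative information. All statistics are known exactly.

For a unit vector $u$, let $\operatorname{med}(u)$ be the median of $\langle u,\epsilon\rangle$. Since $p>0$ almost everywhere, the median is unique, and it is odd and continuous in $u$. The *linear classifier* $f=\mathbf 1[\langle u,x\rangle\le t]$ has *margin* $\rho=t-\operatorname{med}(u)$. We only consider $\rho>0$, in which case $r_{\mathsf{tight}}(f)=\rho$.

**Definition 2 (Sampling number).** The family $\Psi$ is *exact at $f$* if $r_\Psi(f)=r_{\mathsf{tight}}(f)$. It is *linearly exact* if it is exact at every linear classifier. The *sampling number* $m(\mathcal P)$ is the least size of a linearly exact family.

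| Smoothing distribution | $m(\mathcal P)$ |
|---|---|
| Isotropic Gaussian (Cohen et al., 2019) | $1$ |
| Mixture of $m\le d/2-2$ distinct isotropic Gaussians | $m$ |
| Laplace, logistic, anisotropic Gaussian | $\Theta(d)$ |
| Generalized Gaussian, $d\ge3$ | $d+1$ |

## 4. Theoretical Analysis of Exactness

### Double sampling is exact only for mixtures of two Gaussians.

**Theorem 1.** *Let $d\ge8$.*

1. *The family $(p)$ is linearly exact if and only if $\mathcal P$ is an isotropic Gaussian.*
2. *For any other $\mathcal P$, the family $(p,q)$ is linearly exact if and only if*
$$p=w\gamma_1+(1-w)\gamma_2\quad\text{and}\quad\operatorname{span}(p,q)=\operatorname{span}(\gamma_1,\gamma_2)$$
*for some $w\in(0,1)$ and distinct isotropic Gaussian densities $\gamma_1,\gamma_2$.*

*Proof sketch.* Theorem 2 below leaves three possible forms for $p$. Positivity of $p$ and the sign condition on the dual variables leave only the mixtures. The full proof is in Appendix C.

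### Outside an explicit family, exactness needs $\Theta(d)$ statistics.

**Theorem 2.** *Let $d\ge 2m+4$. If $m(\mathcal P)\le m$, then almost everywhere*
$$p(x)=b^{\top}\exp\Big(\sum_{i=1}^d x_iA_i-\|x\|^2B\Big)a\tag{1}$$
*for some $\ell\le m$, vectors $a,b\in\mathbb R^\ell$, and commuting real $\ell\times\ell$ matrices $A_1,\dots,A_d,B$. Every mixture of $m$ distinct isotropic Gaussians with positive weights has $m(\mathcal P)=m$.*

*Proof sketch.* Exactness forces a shift of $p$ to agree, on each decision boundary, with a combination of the $q_i$. We apply this to $m+1$ distant boundaries, positioned by the Borsuk–Ulam theorem. It follows that the kernel $p(v+w)$ has rank at most $m$ across every orthogonal splitting of $\mathbb R^d$. We then show that only the functions (1) have this property. The full proof is in Appendices A and B.

**Remark.** (1) A function of the form (1) is entire and has finite rank across every orthogonal splitting. The first property fails for Laplace and logistic noise, and the second for anisotropic Gaussians.

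(2) Li et al. show that one additional distribution suffices when it may depend on the decision region. For fixed distributions there is instead a strict hierarchy: up to size $d/2-2$, each further distribution makes new noises exact.

### The generalized Gaussian needs exactly $d+1$ statistics.

**Theorem 3.** *Let $d\ge3$ and $p(x)=\phi(\|x\|^2)$, with $\phi$ real-analytic on $(0,\infty)$. Suppose a family of size $m\le d$ is exact on a set of linear classifiers of positive measure. Then $\phi$ solves a nontrivial homogeneous linear differential equation with constant coefficients and order at most $m$.*

*In the other direction, every $\mathcal P$ with a finite first moment has $m(\mathcal P)\le d+1$, and every $\mathcal P$ has a linearly exact family of $d+2$ probability densities. In particular, $m(\mathcal N^{\mathsf g}(k,\sigma))=d+1$.*

The proof is in Appendix D.1. The additional statistics need not be symmetric or continuous.

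**Remark.** Solutions of such equations are entire functions of exponential type. Among the profiles $s^{-k}\exp(-cs^{\eta/2})$ with $k\ge0$ studied by Shu et al., only the Gaussian qualifies. All the others have sampling number $d+1$.

### With few spherical distributions, the loss is a constant factor.

Fix $\sigma$ and $n=d-2k$. Under $\mathcal N^{\mathsf g}(k,\sigma)$, the scale $S=\|\epsilon\|/\sqrt d$ has the law of $\sigma\sqrt{\chi^2_n/n}$ in every dimension.

**Theorem 4.** *Supplement $\mathcal N^{\mathsf g}(k,\sigma)$ with $m-1$ spherically symmetric distributions under which $S$ has a density independent of $d$. Let $r_d(t)$ be the certified radius of a linear classifier with margin $t$. Then*
$$\limsup_{t\to\infty}\ \limsup_{d\to\infty}\ \frac{r_d(t)}t\ \le\ \exp\Big(-\frac{\sqrt{\pi/n}}{2(m-1)}\Big),$$
*where the right side is $0$ for $m=1$. The bound for $m=2$ also holds if $\mathcal Q$ is $\mathcal P$ truncated to a centered ball whose radius depends arbitrarily on $t$ and $d$.*

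*Proof sketch.* A linear classifier errs far more often at large scales than at small ones. An adversary can therefore add errors at small scales and hide them by a negligible relative change at larger scales. Each additional distribution protects only one band of scales. The full proof is in Appendix D.2.

**Remark.** The ImageNet configuration of Li et al. has $n=8$ and $m=2$, for which the bound is below $0.74$.

## 5. Exact Certification Methods

### 5.1. Changing the Smoothing Distribution

**Theorem 5.** *Let $p=\sum_jw_j\gamma_j$ be a mixture of isotropic Gaussians with standard deviations $\sigma_j$, and let the span of $\Psi$ contain every $\gamma_j$. Put $a_j=\int f\gamma_j$. Then $r_\Psi(f)\ge r$ whenever*
$$\sum_jw_j\,\Phi\big(\Phi^{-1}(a_j)-r/\sigma_j\big)\ge\tfrac12,\tag{2}$$
*and $\Psi$ is linearly exact. In particular, for $0<c<1$, the pair*
$$\mathcal P=\tfrac23\,\mathcal N(c\sigma)+\tfrac13\,\mathcal N\big(\sqrt{3-2c^2}\,\sigma\big),\qquad\mathcal Q=\mathcal N(c\sigma)$$
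*is linearly exact and has $\mathbb E\|\epsilon\|^2=\sigma^2d$. Under $(\sigma,P_{\mathsf{con}})$-concentration, it certifies*
$$r_{\mathsf{DSRS}}\ge T-c\sigma(\sqrt d+1)=(1-c)\sigma\sqrt d-O(\sigma).$$

The proof applies the bound of Cohen et al. to each component (Appendix E). Li et al. obtain $0.02\sigma\sqrt d$ under the same normalization. Our constant improves as most noise samples shrink, so its value matters less than its compatibility with exactness. By Theorem 1, two-Gaussian mixtures are the only non-Gaussian noises for which a fixed pair can have both properties.

### 5.2. Choosing the Second Distribution Adaptively

DSRS permits choosing $\mathcal Q$ after $P_A$ is seen. By Theorem 4, tuning a truncation radius cannot remove the loss. A different shape of $\mathcal Q$ can.

**Theorem 6.** *Let $p(x)=\phi(\|x\|^2)$ with $\phi$ nonincreasing, and set $\phi(0)=\phi(0^+)\le\infty$. Given $P_A\in(\frac12,1)$, define $t$ by $\Pr[\epsilon_1\le t]=P_A$. Choose $r\in(0,t]$ and $\kappa\in(0,\infty)$ with $\int(p-\kappa)_+\le\Pr[0<\epsilon_1\le t-r]$, and let*
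$$q(x)\ \propto\ \min\Big\{\kappa,\ \phi\big((\|x\|^2-2rt+r^2)_+\big)\Big\}.$$
*Then $r_{\mathsf{DSRS}}\ge r$ whenever $Q_A\ge\mathcal Q(x_1\le t)$. This condition holds for every linear classifier with the given $P_A$.*

The proof is in Appendix E. For bounded $\phi$, we may take $\kappa=\phi(0)$ and $r=t$, which is the true radius. For the generalized Gaussian, any $r<t$ is attainable.

## 6. Conclusion

A fixed pair of distributions is exact on linear classifiers only for mixtures of at most two Gaussians. The generalized Gaussian needs $d$ additional fixed statistics, while one adaptive distribution comes arbitrarily close.

Our results concern exact probabilities and the $\ell_2$ norm, and we report no experiments. Theorem 4 is asymptotic and does not quantify the loss at practical sample sizes. For $m\ge3$, we do not determine which densities of the form (1), other than mixtures, have sampling number $m$.

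## References

- Baernstein, A. and Taylor, B. A. Spherical rearrangements, subharmonic functions, and \*-functions in $n$-space. *Duke Math. J.*, 1976.
- Chow, C. K. On the characterization of threshold functions. *Symposium on Switching Circuit Theory and Logical Design*, 1961.
- Christ, M. On nearly radial product functions. arXiv:1506.00155, 2015.
- Cohen, J., Rosenfeld, E., and Kolter, J. Z. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.
- Dantzig, G. B. and Wald, A. On the fundamental lemma of Neyman and Pearson. *Ann. Math. Statist.*, 1951.
- Eiras, F. et al. ANCER: Anisotropic certification via sample-wise volume maximization. arXiv:2107.04570, 2021.
- Ettedgui, R., Araujo, A., Pinot, R., Chevaleyre, Y., and Atif, J. Towards evading the limits of randomized smoothing: A theoretical analysis. arXiv:2206.01715, 2022.
- Fliess, M. Matrices de Hankel. *J. Math. Pures Appl.*, 1974.
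- Gudder, S. and Strawther, D. Orthogonally additive and orthogonally increasing functions on vector spaces. *Pacific J. Math.*, 1975.
- Kac, M. On a characterization of the normal distribution. *Amer. J. Math.*, 1939.
- Levi-Civita, T. Sulle funzioni che ammettono una formula d'addizione del tipo $f(x+y)=\sum X_i(x)Y_i(y)$. *Rend. Accad. Lincei*, 1913.
- Levine, A., Kumar, A., Goldstein, T., and Feizi, S. Tight second-order certificates for randomized smoothing. arXiv:2010.10549, 2020.
- Li, L., Zhang, J., Xie, T., and Li, B. Double sampling randomized smoothing. *ICML*, 2022.
- Lyapunov, A. A. Sur les fonctions-vecteurs complètement additives. *Izv. Akad. Nauk SSSR*, 1940.
- Mohapatra, J. et al. Higher-order certification for randomized smoothing. *NeurIPS*, 2020.
- Schneider, R. and Weil, W. *Stochastic and Integral Geometry*. Springer, 2008.
- Shu, Y. et al. Effects of exponential Gaussian distribution on (double sampling) randomized smoothing. *ICML*, 2024.
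- Zhang, D., Ye, M., Gong, C., Zhu, Z., and Liu, Q. Black-box certification with randomized smoothing: A functional optimization based framework. *NeurIPS*, 2020.

## A. Dual Variables at an Exact Classifier

We identify a linear classifier with its oriented boundary $H=(u,t)$ and write $\delta_H=\rho u$. A *flag* is a pair $(H,x)$ with $x\in H$. Hyperplanes and flags carry their motion-invariant measures. We use two classical facts.

- **(L)** Given finitely many integrable functions and a measurable $g:\mathbb R^d\to[0,1]$, some indicator has the same integrals against them as $g$ (Lyapunov, 1940). So Definition 1 is unchanged if $g$ may take values in $[0,1]$.
- **(BP)** A measurable $N\subseteq(\mathbb R^d)^d$ is null if and only if $N\cap H^d$ is null in $H^d$ for almost every $H$. This follows from the affine Blaschke–Petkantschin formula (Schneider and Weil, 2008, §7.2).

The minimum of $\int gp_\delta$ subject to $0\le g\le 1$ and $\int g\Psi=z$ is continuous in $\delta$. By weak-\* compactness it is lower semicontinuous in $z$. Hence the set of $H$ at which $\Psi$ is exact is Borel.

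Dual variables in the generalized Neyman–Pearson lemma can fail to exist (Dantzig and Wald, 1951), and truncation is one cause. The next lemma shows that generically they exist along the decision boundary.

**Lemma A.1.** *Let $m\le d$. There is a full-measure set of flags, called good, with the following property. If $\Psi$ is exact at $H$, some $\lambda_H\in\mathbb R^m$ satisfies*
$$\liminf_{y\to x}p(y-\delta_H)\ \le\ \lambda_H\cdot\Psi(x)\ \le\ \limsup_{y\to x}p(y-\delta_H)\tag{3}$$
*at every good flag $(H,x)$. If $\Psi$ is real-analytic on $\mathbb R^d$, then for almost every such $H$ we also have $p_{\delta_H}\le\lambda_H\cdot\Psi$ on $\{\langle u,x\rangle\le t\}$.*

*Proof.* **Step 1: good flags.** Call a set $\Omega$ of positive measure *pure with span $V$* if $\Psi(\Omega)$ lies in the subspace $V$, and $\Omega\cap\Psi^{-1}(V')$ is null for every proper subspace $V'\subset V$. Every set of positive measure contains a pure set: intersect it with $\Psi^{-1}(V)$, for $V$ of least dimension such that the intersection has positive measure.

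By exhaustion, almost all of $\mathbb R^d$ is a countable disjoint union of pure sets $\Omega_j$ with spans $V_j$. After deleting null sets, each point of $\Omega_j$ is a density point of $\Omega_j$ and a point of approximate continuity of $\Psi$. If $\Psi$ is analytic, we use the single pure set $\mathbb R^d$.

Since $\dim V_j\le d$, Fubini's theorem shows that $\Psi(x_1),\dots,\Psi(x_d)$ span $V_j$ for almost every tuple in $\Omega_j^d$. Say that $H$ *meets* $\Omega_j$ if $H\cap\Omega_j$ has positive measure in $H$. By (BP), almost every $H$ has two properties:

- almost every point of $H$ lies in a set $\Omega_j$ that $H$ meets;
- $\Psi(H\cap\Omega_j)$ spans $V_j$ whenever $H$ meets $\Omega_j$.

For such $H$, let $\Omega_H$ be the union of the sets it meets. Call $(H,x)$ good if $x\in H\cap\Omega_H$.

**Step 2: constraint qualification.** Fix such an $H$, with classifier $f$. Let $\Omega^1$ and $\Omega^0$ be the parts of $\Omega_H$ where $f=1$ and $f=0$. At the point $x$ of a good flag, each has density $\frac12$. So each contains a sequence $y\to x$ with $\Psi(y)\to\Psi(x)$, avoiding any given null set.

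Let $\mathcal G$ be the set of measurable $g:\mathbb R^d\to[0,1]$ equal to $f$ outside $\Omega_H$. The set $Z=\{\int(g-f)\Psi:g\in\mathcal G\}$ is convex and contains $0$. We claim that $0$ is in its relative interior.

Otherwise, some $\lambda$ is nonpositive on $Z$ and not identically zero there. Then $\lambda\cdot\Psi\ge0$ almost everywhere on $\Omega^1$, and $\lambda\cdot\Psi\le0$ almost everywhere on $\Omega^0$. Taking limits gives $\lambda\cdot\Psi=0$ on $H\cap\Omega_H$. So $\lambda\perp V_j$ whenever $H$ meets $\Omega_j$. Hence $\lambda\cdot\Psi=0$ on $\Omega_H$, and $\lambda$ vanishes on $Z$, a contradiction.

**Step 3: the multiplier.** On $Z$, define the finite convex function
$$F(z)=\inf\Big\{\int(g-f)p_{\delta_H}:\ g\in\mathcal G,\ \int(g-f)\Psi=z\Big\}.$$
Exactness and (L) give $\int gp_\delta\ge\frac12$ for consistent $g$ and $\|\delta\|<\rho$. This extends to $\delta_H$ by continuity of translation in $L^1$. Since $\int fp_{\delta_H}=\frac12$, we get $F(0)=0$.

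By Step 2, $F$ has a subgradient $\lambda_H$ at $0$. Thus $\int(g-f)(p_{\delta_H}-\lambda_H\cdot\Psi)\ge0$ for all $g\in\mathcal G$. So $p_{\delta_H}\le\lambda_H\cdot\Psi$ almost everywhere on $\Omega^1$, and the reverse holds on $\Omega^0$. Taking limits gives (3). In the analytic case $\Omega_H=\mathbb R^d$, which gives the last claim. ∎

## B. Proof of Theorem 2

The *orthogonal rank* of $\varphi:\mathbb R^d\to\mathbb R$ is the supremum, over subspaces $E$, of the rank of the kernel $(v,w)\mapsto\varphi(v+w)$ on $E^\perp\times E$. Let $\gamma$ denote the standard Gaussian density in the relevant dimension.

**Lemma B.1.** *If $d\ge2m+4$ and $m(\mathcal P)\le m$, then $\varphi=p*\gamma$ has orthogonal rank at most $m$.*

*Proof.* By symmetry, assume $\dim E^\perp\ge m+2$. Take $v_0,\dots,v_m\in E^\perp$ and $w_0,\dots,w_m\in E$ such that $p$ is continuous at every $v_i+w_j$. Almost every choice qualifies.

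The map $u\mapsto(\langle u,v_i\rangle-\operatorname{med}(u))_{i=0}^m$ is odd and continuous on the unit sphere of $E^\perp$. By the Borsuk–Ulam theorem it has a zero $u$. For large $R$, put
$$x_j=Ru+w_j,\qquad u_i=\frac{Ru-v_i}{\|Ru-v_i\|},\qquad H_i=\big(u_i,\langle u_i,Ru\rangle\big).$$
Each $H_i$ contains every $x_j$. As $R\to\infty$ we have $u_i\to u$, so the margin of $H_i$ is
$$\|Ru-v_i\|+\langle u_i,v_i\rangle-\operatorname{med}(u_i)=\|Ru-v_i\|+o(1).$$
Hence $x_j-\delta_{H_i}\to v_i+w_j$.

Rigid motions act transitively on flags, so almost every rigid motion makes all the flags $(H_i,x_j)$ good. For each $R$, apply one so close to the identity that the margins stay positive and the limit is unchanged. The matrix $[\lambda_{H_i}\cdot\Psi(x_j)]$ has rank at most $m$, and by (3) it tends to $[p(v_i+w_j)]$. Thus $\det[p(v_i+w_j)]=0$ almost everywhere.

Now let $Z_i\in E^\perp$ and $Z_j'\in E$ be independent standard Gaussian vectors. Each term of a determinant uses every row and column once, so its factors below are independent. For all $v_i$ and $w_j$, therefore,
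$$\det[\varphi(v_i+w_j)]=\mathbb E\det[p(v_i+Z_i+w_j+Z'_j)]=0.\qquad∎$$

**Lemma B.2 (Finite-rank Maxwell theorem).** *Let $\varphi$ be real-analytic with orthogonal rank $\ell\ge1$, and let $d\ge2\ell+4$. In suitable orthonormal coordinates,*
$$\varphi(x)=b^\top M_1(x_1)\cdots M_d(x_d)\,a,\qquad M_i(s)=\exp(sA_i-s^2B),$$
*where $A_1,\dots,A_d,B$ are commuting real $\ell\times\ell$ matrices. Each entry of $M_i$ is a linear combination of functions $s\mapsto\varphi(y+se_i)$ with $y\perp e_i$.*

*Proof.* **Step 1: generic coordinates.** Choose $v_1,\dots,v_\ell$ orthogonal to $w_1,\dots,w_\ell$ with $\det[\varphi(v_i+w_j)]\ne0$. The function $O\mapsto\det[\varphi(O(v_i+w_j))]$ is analytic on the connected group $SO(d)$, so it is nonzero almost everywhere. Consequently, in almost every orthonormal basis, the kernel has rank $\ell$ on $\mathbb R^{J'}\times\mathbb R^{I'}$ for all disjoint coordinate sets $I',J'$ of size at least $\ell$. Fix such a basis.

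Partition the coordinates into sets $I,J$ of size at least $\ell+2$. Factor $\varphi(v+w)=\beta(v)^\top\alpha(w)$ on $\mathbb R^J\times\mathbb R^I$, with $\alpha,\beta$ taking values in $\mathbb R^\ell$.

**Step 2: transfer matrices.** Let $K$ be a set of one or two coordinates, and put $X=\mathbb R^{J\setminus K}$ and $Y=\mathbb R^{I\setminus K}$. By Step 1, both $\beta(X)$ and $\alpha(Y)$ span $\mathbb R^\ell$.

For orthogonal $z,z'\in\mathbb R^K$, the kernel still has rank $\ell$ on $(X+\mathbb Rz)\times(Y+\mathbb Rz')$. Minimal factorizations are unique up to a change of basis. So the factorization on $X\times Y$ extends to this larger set:
$$\varphi(v+z+z'+w)=\tilde\beta(v+z)^\top\tilde\alpha(w+z').\tag{4}$$
Placing $z$ first on one side and then on the other shows that $\varphi(v+z+w)$ is linear both in $\alpha(w)$ and in $\beta(v)$. Hence a unique matrix $M(z)$ satisfies
$$\varphi(v+z+w)=\beta(v)^\top M(z)\,\alpha(w)\qquad(v\in X,\ w\in Y).\tag{5}$$
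Evaluating on bases shows that the entries of $M(z)$ are fixed linear combinations of values $\varphi(v+z+w)$. So $M$ is analytic, and $M(0)=\mathrm{Id}$. Comparing (4) and (5) gives $\tilde\beta(v+z)^\top=\beta(v)^\top M(z)$ and $\tilde\alpha(w+z')=M(z')\alpha(w)$. Therefore
$$M(z+z')=M(z)M(z')=M(z')M(z)\qquad(z\perp z').$$

**Step 3: solving on a plane.** Let $K=\{i,j\}$. Near $0$, the function $\Lambda=\log M$ is additive on orthogonal vectors. Additivity along the axes gives $\Lambda(se_i+s'e_j)=\Lambda_i(s)+\Lambda_j(s')$. Additivity along the two diagonals gives $\Lambda_i''(s)=\Lambda_j''(s')$, so both equal a constant $-2B$. Thus
$$\Lambda_i(s)=sA_i-s^2B,\qquad\Lambda_j(s')=s'A_j-s'^2B.$$
These commute for all small $s,s'$, so $A_i,A_j,B$ commute. By analyticity, $M_i(s):=M(se_i)$ equals $\exp(sA_i-s^2B)$ for all $s$.

By uniqueness in (5), $M_i$ is the same for $K=\{i\}$ and $K=\{i,j\}$. So $A_i$ does not depend on $j$, and $B$ is common to all coordinates.

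**Step 4: assembling.** For $i\in I$, equation (5) with $K=\{i\}$ gives $\alpha(w+se_i)=M_i(s)\alpha(w)$ for $w\in\mathbb R^{I\setminus\{i\}}$. The analogous identity holds for $\beta^\top$ when $i\in J$. Iterating proves the formula with $a=\alpha(0)$ and $b=\beta(0)$. ∎

*Proof of Theorem 2.* Apply both lemmas to $\varphi=p*\gamma$. It remains to undo the convolution.

Each function $s\mapsto\varphi(y+se_i)$ is the convolution of $\gamma$ with an integrable function on $\mathbb R$. So $M_i=\gamma*\Theta_i$ for an integrable matrix function $\Theta_i$. Gaussian convolution is injective on tempered distributions. Hence
$$p(x)=b^\top\Theta_1(x_1)\cdots\Theta_d(x_d)\,a,$$
and each $\Theta_i$ takes values in the commutative unital algebra generated by the $A_j$ and $B$. Combining $M_i'=(A_i-2sB)M_i$ with the identity $s(\gamma*\Theta)=\gamma*(s\Theta-\Theta')$ gives
$$(\mathrm{Id}-2B)\,\Theta_i'=(A_i-2sB)\,\Theta_i$$
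in the sense of distributions.

Suppose $\mathrm{Id}-2B$ is singular. Its left kernel is invariant under $A_i$, so it contains a complex row vector $z\ne0$ with $zA_i=cz$. Then $(c-s)z\Theta_i(s)=0$, so $z\Theta_i=0$ almost everywhere and $zM_i=0$. This is impossible because $M_i$ is invertible.

Therefore $\Theta_i(s)=\exp\big((\mathrm{Id}-2B)^{-1}(sA_i-s^2B)\big)\Theta_i(0)$. All these factors commute, which gives (1).

Finally, let $p$ be a mixture of $m$ distinct isotropic Gaussians. Theorem 5 gives $m(\mathcal P)\le m$. For a generic unit vector $e$, the components have distinct marginals both along $e$ and on $e^\perp$. Distinct Gaussian densities are linearly independent, so $p$ has rank $m$ across this splitting. A function of the form (1) has orthogonal rank at most $\ell$. By the first part, $m(\mathcal P)\ge m$. ∎

## C. Proof of Theorem 1

Sufficiency in both parts follows from Theorem 5. Necessity in part 1 is Theorem 2 with $m=1$. Now suppose that $(p,q)$ is linearly exact and that $\mathcal P$ is not an isotropic Gaussian.

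**Step 1: the form of $p$.** By Theorem 2, we may take $p(x)=h(x,\|x\|^2)$, where $h(x,s)=b^\top\exp(\sum x_iA_i-sB)a$ with $2\times2$ matrices. Commuting real $2\times2$ matrices lie in $\operatorname{span}(\mathrm{Id},N)$ for a single $N$ with $N^2\in\{\mathrm{Id},0,-\mathrm{Id}\}$. So, for linear forms $L_1,L_2$ on $\mathbb R^{d+1}$, the function $e^{-L_1}h$ is one of
$$\text{(a) }c_1e^{L_2}+c_2e^{-L_2},\qquad\text{(b) }c_1+c_2L_2,\qquad\text{(c) }c_1\cos L_2+c_2\sin L_2.$$
Since $p$ is not Gaussian, $L_2\neq0$, with $c_1c_2\ne0$ in (a) and $c_2\ne0$ in (b). The function $L_2(x,\|x\|^2)$ is continuous and unbounded, so in case (c) $p$ would change sign.

In cases (a) and (b), the translates of $h$, evaluated at $(x,\|x\|^2)$, span a two-dimensional space $W$. Fix a basis $\eta_1,\eta_2$.

**Step 2: the form of $q$.** For $H=(u,t)$, put
$$\xi_H=(\rho u,\ 2\rho t-\rho^2)=\big(\rho u,\ \rho^2+2\rho\operatorname{med}(u)\big),\qquad v_H(x)=h\big((x,\|x\|^2)-\xi_H\big).$$
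Then $v_H\in W$, and $v_H=p_{\delta_H}$ on $H$. The function $v_H$ is proportional to $p$ only if $L_2(\xi_H)=0$, which holds for a null set of $H$. So $(p,v_H)$ is a basis of $W$ for almost every $H$.

By Lemma A.1, $v_H$ is a combination of $p$ and $q$ almost everywhere on almost every $H$. So the determinant of $(\eta_1,\eta_2,q)$ at three points vanishes for almost every triple in almost every $H$. By (BP), it vanishes for almost every triple in $\mathbb R^d$. Fixing two generic points gives $q\in W$ almost everywhere. By part 1, $q$ is not a multiple of $p$. Hence $\operatorname{span}(p,q)=W$.

**Step 3: signs.** The analytic case of Lemma A.1 now applies. The function $\lambda_H\cdot\Psi-v_H\in W$ vanishes on $H$. For almost every $H$, $L_2(x,\|x\|^2)$ is nonconstant on $H$, so this function is zero. Hence $v_H\ge p_{\delta_H}\ge0$ on $\{\langle u,x\rangle\le t\}$, and by continuity this holds for every $H$. In particular, $h(-\xi_H)=v_H(0)\ge0$ for large $\rho$.

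If $L_2$ depends on its last variable, then $L_2(x,\|x\|^2)$ as $\|x\|\to\infty$ and $L_2(-\xi_H)$ as $\rho\to\infty$ diverge with opposite signs. If it does not, $L_2(x,\|x\|^2)$ is already unbounded in both directions. Either way, $h\ge0$ at points where $L_2$ is arbitrarily large with either sign.

This excludes (b) and forces $c_1,c_2>0$ in (a). Both terms of $p$ are then positive and integrable, so each is a multiple of an isotropic Gaussian density. ∎

## D. Proofs for the Generalized Gaussian

### D.1. Proof of Theorem 3

**Lower bound.** Here $\delta_H=tu$, and $p(x-\delta_H)=\phi(\|x\|^2-t^2)$ for $x\in H\setminus\{tu\}$. Apply Fubini's theorem to the invariant measure on nested triples of a point, a line and a hyperplane. We obtain a line $\mathcal L$ with two properties:

- $\Psi$ is exact at a positive fraction of the hyperplanes containing $\mathcal L$;
- $(H,x)$ is good for almost every pair $x\in\mathcal L\subset H$.

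For almost every choice of exact hyperplanes $H_0,\dots,H_m\supset\mathcal L$ and points $x_0,\dots,x_m\in\mathcal L$, equation (3) gives
$$\det\big[\phi(\|x_j\|^2-t_i^2)\big]=\det\big[\lambda_{H_i}\cdot\Psi(x_j)\big]=0.$$
The line misses the origin because $t_i>0$, and its normals form a sphere of dimension $d-2\ge1$. So the image measures of $t^2$ and of $\|x\|^2$ are absolutely continuous. The analytic function $\det[\phi(a_j-b_i)]$ therefore vanishes on a set of positive measure in the convex domain $\{\min a_j>\max b_i\}$. Hence it vanishes on the whole domain.

It follows that the translates $\phi(\cdot+b)$, $b\ge0$, span a space of dimension at most $m$. Being finite-dimensional, this space is closed under pointwise limits, and hence under differentiation. So $\phi,\phi',\dots,\phi^{(m)}$ are linearly dependent. Such a $\phi$ is bounded near $0$, which fails for the generalized Gaussian.

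**Upper bound.** Suppose the span of $\Psi$ contains $\omega,x_1\omega,\dots,x_d\omega$ for some $\omega$ that is positive almost everywhere. If $g$ is consistent with a linear classifier $f$, then
$$\int(f-g)\,(t-\langle u,x\rangle)\,\omega=0.$$
The integrand is nonnegative, so $g=f$ almost everywhere. With a finite first moment, take $\omega=p$. In general, take $\omega=p/(1+\|x\|)$ and normalize the nonnegative functions $p$, $\omega$ and $p+x_i\omega$. ∎

### D.2. Proof of Theorem 4

**Step 1: unprotected scales.** Let $\mu$ be the law of $S$ under $\mathcal P$. Let $\psi:(0,\infty)\to\mathbb R^m$ list the densities of $S$ under the $m$ distributions. The density of $\ln S$ under $\mu$ has maximum $2(n/2)^{n/2}e^{-n/2}/\Gamma(n/2)$, which is at most $\sqrt{n/\pi}$ by Stirling's inequality.

Let $\theta_0$ be the claimed bound, and fix $\theta_0<\theta_1<\theta_2<\theta_3<1$. Any $m-1$ intervals of the form $[\theta_1b,b]$ then have total $\mu$-mass at most
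$$(m-1)\sqrt{n/\pi}\,\ln(1/\theta_1)<\tfrac12.\tag{6}$$

Let $U(b)$ be the smallest subspace containing $\psi(s)$ for almost every $s>b$. It is nonzero and nonincreasing in $b$, so it changes at no more than $m-1$ points $b_j$. By (6), the complement of $\bigcup_j[\theta_1b_j,b_j]$ contains finitely many disjoint compact intervals $D_i=[s_i,s_i']$ whose union $D$ has $\mu(D)>\frac12$.

No $b_j$ lies in $[s_i,s_i'/\theta_1]$. So $\psi\in U(s_i'/\theta_1)$ almost everywhere on $D_i$. Choose a bounded interval $C_i$ starting at $s_i'/\theta_1$, long enough that $\zeta\mapsto\int\zeta\psi$ maps $L^\infty(C_i)$ onto $U(s_i'/\theta_1)$. Fix a linear right inverse of this map. None of these choices depends on $t$ or $d$.

**Step 2: a consistent classifier.** Let $c_\tau(s)$ be the fraction of the sphere of radius $s\sqrt d$ on which $x_1>\tau$. It is nondecreasing in $s$ and tends to $\Phi(-\tau/s)$ as $d\to\infty$. The linear classifier errs on a fraction $c_t(s)$ of this sphere.

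By Step 1, there are functions $\zeta_i$ supported on $C_i$ with
$$\int\zeta_i\psi=\int_{D_i}c_{\theta_2t}\,\psi,\qquad\|\zeta_i\|_\infty=O\big(c_{\theta_2t}(s_i')\big).$$
On $C_i$ we have $c_t\ge c_t(s_i'/\theta_1)$, which tends to $\Phi(-\theta_1t/s_i')$ as $d\to\infty$. Moreover, $\Phi(-\theta_2t/s_i')/\Phi(-\theta_1t/s_i')\to0$ as $t\to\infty$. So for large $t$, and then large $d$, we have $\sum_i|\zeta_i|\le c_t$. We also have $2c_t+c_{\theta_2t}\le1$ on the bounded set $\bigcup_i(C_i\cup D_i)$. Hence
$$\tilde c=c_t+c_{\theta_2t}\mathbf 1_D-\sum_i\zeta_i$$
takes values in $[0,1]$, is at least $c_{\theta_2t}$ on $D$, and satisfies $\int\tilde c\,\psi=\int c_t\psi$.

Let $g$ err, on each sphere, on the cap around $e_1$ of relative measure $\tilde c(s)$. Then $g$ is consistent with the linear classifier.

**Step 3: the attack.** The classifier $g$ errs whenever $\|x\|/\sqrt d\in D$ and $x_1>\theta_2t$. Take $\delta=\theta_3te_1$. As $d\to\infty$, the pair $(\|\epsilon+\delta\|/\sqrt d,\ \epsilon_1)$ converges in law to $(S,SG)$, with $G$ an independent standard normal. So the lower limit of the error probability of $g$ at $\delta$ is at least
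$$\mathbb E\big[\mathbf 1_D(S)\,\Phi\big((\theta_3-\theta_2)t/S\big)\big].$$
This exceeds $\frac12$ for large $t$. Thus $r_d(t)\le\theta_3t$, and we let $\theta_3\downarrow\theta_0$.

**Step 4: arbitrary truncation.** By (6) with $m=2$, we can cut $(0,\infty)$ into finitely many intervals, with endpoints $\tau_-<\tau_+$ in $[0,\infty]$, each satisfying $\mu([\theta_1\tau_-,\tau_+])<\frac12$. Suppose the truncation radius divided by $\sqrt d$ lies in $[\tau_-,\tau_+]$.

Choose the $D_i$ outside $[\theta_1\tau_-,\tau_+]$. Choose $C_i$ starting at $s_i'/\theta_1$ and lying on the same side of $[\tau_-,\tau_+]$ as $D_i$. Take $\zeta_i$ constant on $C_i$, with $\int\zeta_i\,d\mu=\int_{D_i}c_{\theta_2t}\,d\mu$. Since $q/p$ is constant on each side, both statistics are preserved, and Steps 2 and 3 apply. Only finitely many constructions occur, so the thresholds on $t$ and $d$ do not depend on the truncation radius. ∎

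## E. Proofs in Section 5

*Proof of Theorem 5.* For a consistent $g$, the Gaussian Neyman–Pearson bound (Cohen et al., 2019) states that
$$\int g(x)\gamma_j(x-\delta)\,dx\ge\Phi\big(\Phi^{-1}(a_j)-\|\delta\|/\sigma_j\big).$$
Summing with weights $w_j$ proves that (2) certifies $r$.

For a linear classifier, $\Phi^{-1}(a_j)=(t-\langle u,\mu_j\rangle)/\sigma_j$, where $\mu_j$ is the mean of $\gamma_j$. The left side of (2) is then $\Pr[\langle u,\epsilon\rangle\le t-r]$, which equals $\frac12$ at $r=\rho$.

For the last claim, we may assume $T\ge c\sigma(\sqrt d+1)$. The ball of radius $\sqrt d$ has standard Gaussian mass at least $\frac12$. Gaussian isoperimetry then gives $Q_A\ge\Phi(T/(c\sigma)-\sqrt d)$. At $r=T-c\sigma(\sqrt d+1)$, the first term of (2) is at least $\frac23\Phi(1)>\frac12$. ∎

*Proof of Theorem 6.* Put $\tilde\phi(s)=\min\{\kappa,\phi(s_+)\}$, which is nonincreasing on $\mathbb R$. Let
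$$\tilde p(x)=\tilde\phi(\|x\|^2),\qquad\tilde q(x)=\tilde\phi(\|x\|^2-2rt+r^2).$$
The function $\tilde q$ is bounded. It is integrable because $\int_1^\infty\phi(s)s^{d/2-1}ds<\infty$.

Since $\|x-re_1\|^2=\|x\|^2-2rx_1+r^2$, we have $\tilde p_{re_1}\ge\tilde q$ on $G=\{x_1>t\}$, and the reverse inequality outside $G$. So every set $E$ with $\int_E\tilde q\le\int_G\tilde q$ satisfies
$$\int_E\tilde p_{re_1}\le\int_G\tilde p_{re_1}\le\Pr[\epsilon_1>t-r].\tag{7}$$

Let $E$ be the error set of a consistent classifier, so that $\int_E\tilde q\le\int_G\tilde q$. Let $\|\delta\|\le r$, and rotate so that $\delta=r'e_1$ with $0\le r'\le r$.

We polarize $E$ (Baernstein and Taylor, 1976) across the hyperplane $\{x_1=(r+r')/2\}$. For each mirror pair with exactly one point in $E$, keep the point with the larger first coordinate, and leave the other pairs unchanged. Call the result $E^*$.

The kept point is the one farther from the origin, so $\int_{E^*}\tilde q\le\int_E\tilde q$. The reflection exchanges $\delta$ and $re_1$, and the kept point is the one closer to $re_1$. So $\int_E\tilde p_\delta\le\int_{E^*}\tilde p_{re_1}$. Applying (7) to $E^*$ gives
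$$\int_Ep_\delta\le\Pr[\epsilon_1>t-r]+\int(p-\kappa)_+\le\tfrac12.$$

Finally, a linear classifier with the given $P_A$ has margin $t$, so $Q_A=\mathcal Q(x_1\le t)$ by spherical symmetry. ∎
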